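# How much smoothness survives error reduction in monotone density estimation?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projecting a pilot estimate onto the nonincreasing densities on $[0,1]$ reduces its integrated squared error for every parent density in this class, but it may create corners. We determine how smooth a correction with this guarantee can be, for the unweighted error. Suppose that the pilot is continuously differentiable, integrates to one, is nonnegative at $1$, and has nonpositive slope at both end-points. Then it has a correction whose Hölder seminorms of all orders $1\le s\le3$ are at most a constant times its own. This correction retains any prescribed fraction, less than one, of the gain guaranteed by the projection, and the constant depends only on that fraction. For $s>3$ the conclusion fails already for cubic pilots. Keeping the seminorm of order $s$ bounded can then turn a small $L_2$-error $\delta$ into one of order $\delta^{(4s+2)/(7s-7)}$, and this exponent is sharp. The threshold falls from $3$ to $2$ without the slope conditions, and to $1$ without the sign condition.

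## 1 INTRODUCTION

Consider a density on a bounded interval that is known to be nonincreasing. A kernel or series estimate of it is smooth, but need not be monotone. Extending a method of Gajek (1986), Rychlik (1999) determined the $L_2$-projection of such a pilot estimate onto the nonincreasing densities. For every sample, the projection is at least as close as the pilot to every member of the class, and no other modification guarantees a larger gain. However, the projection of even a polynomial pilot can have corners.

We ask whether error reduction forces this loss of smoothness. Under three sign conditions at the end-points, we show that giving up an arbitrarily small part of the guaranteed gain allows one to keep bounds on three derivatives. Bounds of any higher order cannot be kept, even if the error may grow by a fixed factor. We also find the exact power of the error that they cost.

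Another correction that never increases the error is the monotone rearrangement of a proper density estimate (Fougères 1997). Chernozhukov, Fernández-Val and Galichon (2009) studied rearrangements and their convex combinations with the isotonic projection. Further contraction properties of shape corrections are given by Eggermont and LaRiccia (2000) and Chen et al. (2021). Rearrangement, too, can create corners. Smooth monotone estimates can be obtained by smoothing after isotonizing (Mukerjee 1988, Mammen 1991, Durot and Lopuhaä 2014). Their guarantees are asymptotic, and do not compare them with a given pilot for every sample and every monotone target. We know of no earlier correction that combines the latter guarantee with control of a Hölder seminorm of order greater than one.

The closest results in approximation theory concern monotone polynomials. Lorentz and Zeller (1969) showed that they can approximate a monotone function much worse than unrestricted polynomials do. DeVore (1977) proved that Jackson's estimates nevertheless hold for them, and Shvedov (1981) that the estimate by the third modulus of smoothness does not. See Kopotun et al. (2011) for a survey, and Jiang and Luli (2026) for monotone interpolation with curvature control. In our problem one smooth function must beat the pilot, with constant one, at all monotone targets simultaneously.

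We borrow several devices. The separate treatment of steep and flat parts goes back to DeVore, and the use of a polynomial that barely violates the constraint to Shvedov. The bound (15) below is a variant of the inequality of Glaeser (1963). Our partitions are of Calderón–Zygmund type, as in Fefferman and Phong (1978) and Kislyakov and Kruglyak (2013), and our local averages follow Durrmeyer (1967).

Section 2 states the positive result (Proposition 1), the lower bound and its sharpness (Propositions 2 and 3), and the necessity of the end-point conditions (Proposition 4). The proofs are in Section 3. The main one uses the minimax theorem to reduce the problem to a construction that is allowed to know the parent density. Section 4 describes a convex program that produces the correction from the pilot alone.

## 2 RESULTS

Let $I=[0,1]$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L_2(I)$. Write $\mathcal F$ for the class of nonincreasing probability densities in $L_2(I)$. The pilot $g$ is an arbitrary realization of an estimate, so no sampling model is needed. We call $q\in\mathcal F$ a *correction* of $g$ if
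$$\|q-f\|\le\|g-f\|\quad\text{for all } f\in\mathcal F. \tag{1}$$
Its *guaranteed gain* is the infimum of $\|g-f\|^2-\|q-f\|^2$ over $f\in\mathcal F$.

Let $Qg$ be the projection of $g$ onto $\mathcal F$, and put $d=\|g-Qg\|$. Taking $f=Qg$ shows that the guaranteed gain of $q$ is at most $d^2-\|q-Qg\|^2$. Thus the largest value $d^2$ is attained by $Qg$ and by no other correction.

For $s\ge1$ put $k=\lceil s\rceil-1$ and
$$[g]_s=\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{s-k}},$$
with $[g]_s=\infty$ if $g\notin C^k(I)$. For integer $s$, a finite $[g]_s$ is the essential supremum of $|g^{(s)}|$. We use the conditions
$$\int_I g=1,\qquad g(1)\ge0, \tag{2}$$
$$g'(0)\le0,\qquad g'(1)\le0. \tag{3}$$
Inside $I$ the pilot may oscillate and take negative values. Cosine series estimates have unit integral and satisfy (3). So do estimates with a smooth symmetric kernel, reflected at the end-points.

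**PROPOSITION 1.** *For every $0<\eta<1$ there is a constant $C_\eta$ with the following property. Let $g\in C^1(I)$ satisfy (2). Put $S=3$ if (3) holds, and $S=2$ otherwise. Then there is $q\in\mathcal F$ such that*
$$\|q-f\|^2\le\|g-f\|^2-(1-\eta)\|q-g\|^2\quad\text{for all } f\in\mathcal F, \tag{4}$$
$$[q]_s\le C_\eta[g]_s\quad\text{for all } 1\le s\le S. \tag{5}$$

Since $\|q-g\|\ge d$, the guaranteed gain is at least $(1-\eta)d^2$. One $q$ serves for all $s$, and no smoothness of $f$ is assumed.

For $s>3$ define
$$\theta=\theta(s)=\frac{4s+2}{7s-7}, \tag{6}$$
which decreases from $1$ to $4/7$. For small $\varepsilon>0$, the cubics
$$g_\varepsilon(x)=1-t^3+3\varepsilon^2t,\qquad t=x-\tfrac12, \tag{7}$$
are positive densities satisfying (2) and (3), and all their derivatives are uniformly bounded.

**PROPOSITION 2.** *For small $\varepsilon$ there are $f_\varepsilon\in\mathcal F\cap C^\infty(I)$, with $[f_\varepsilon]_3$ bounded and $\|g_\varepsilon-f_\varepsilon\|$ of exact order $\varepsilon^{7/2}$, that have the following property. For any $s>3$ and $L>0$ there is $c_0>0$ such that, for all sufficiently small $\varepsilon$,*
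$$\|q-f_\varepsilon\|\ge c_0\|g_\varepsilon-f_\varepsilon\|^{\theta}\quad\text{whenever } q\in\mathcal F,\ [q]_s\le L,$$
*and every correction $q$ of $g_\varepsilon$ satisfies $[q]_s\ge c_0\varepsilon^{3-s}$.*

The exponent (6) is the right one.

**PROPOSITION 3.** *For any $s>3$ and $L>0$ there is a constant $C$ with the following property. If $g$ satisfies (2), (3) and $[g]_s\le L$, then there is $q\in\mathcal F$ with $[q]_s\le C$ and*
$$\|q-f\|\le C\max\{\|g-f\|,\ \|g-f\|^{\theta}\}\quad\text{for all } f\in\mathcal F.$$

Finally, each of the three end-point inequalities is needed.

**PROPOSITION 4.** *Choose one of the inequalities in (2) and (3). Let $s>1$ if it is $g(1)\ge0$, and $s>2$ otherwise. There are polynomials $g_\varepsilon$ of degree at most two, with bounded coefficients and unit integral, that satisfy the other two inequalities, and there are $f_\varepsilon\in\mathcal F$, such that for every $L>0$*
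$$\inf_{q\in\mathcal F,\ [q]_s\le L}\frac{\|q-f_\varepsilon\|}{\|g_\varepsilon-f_\varepsilon\|}\to\infty\quad\text{as }\varepsilon\to0.$$

For $s=1$ no end-point condition is needed, because $[Qg]_1\le[g]_1$. Indeed, the nonincreasing least squares fit to a continuous $g$ is continuous, and at each interior point it either equals $g$ or is locally constant. By Rychlik (1999, Proposition 1), $Qg$ is the positive part of this fit shifted by a constant.

## 3 PROOFS

We first collect four lemmas. Write $B(y,r)=[y-r,y+r]\cap I$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These are absolute in the proof of Proposition 1, and may depend on $s$ and $L$ in the other proofs. The constants in the lemmas are uniform for bounded $s$.

For an interval $J$ let $[v]_{s,J}$ be the seminorm computed on $J$, and put
$$\|v\|_{s,J}=\sup_J|v|+|J|^s[v]_{s,J}.$$

**LEMMA 1.** *If $J'\subset J$ are intervals with $|J'|\gtrsim|J|=\ell$, then*
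$$\ell^i\sup_J|v^{(i)}|\lesssim\ell^{-1}\int_{J'}|v|+\ell^s[v]_{s,J},\qquad 0\le i\le k. \tag{8}$$
*Moreover, $\|vw\|_{s,J}\lesssim\|v\|_{s,J}\|w\|_{s,J}$.*

*Proof.* Rescale to $\ell=1$. Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give (8). The second assertion follows from (8) and the Leibniz rule. □

Let $H$ be a relatively closed subset of $I\times(0,1/10]$, whose elements we call *heavy* pairs. For $0<\tau\le1/10$ define
$$h(x)=\max\{r-|x-y|/4:\ (y,r)\in H\cup(I\times\{\tau\})\}. \tag{9}$$
Then $\tau\le h\le1/10$, the function $h$ has Lipschitz constant $1/4$, and $(y,r)$ is not heavy if $r>h(y)$. For each $x$ fix a maximizing pair $(y,\rho)$, called the *source* of $x$. Either it is heavy or $\rho=\tau$. Since $\rho\le h(y)\le h(x)+|x-y|/4=\rho$, we have
$$h(x)\le\rho=h(y),\qquad |x-y|\le4\rho. \tag{10}$$

**LEMMA 2.** *The interval $I$ can be divided into finitely many closed intervals $D$, called cells, such that $|D|\le1/5$ and $|D|\asymp h$ on $D$. If $z\in C^k(I)$, and on each cell $\|z-b\|_{s,D}\le M|D|^s$ for some constant $b$ depending on the cell, then $[z]_s\lesssim M$.*

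*Proof.* Starting from $0$, pass from $x$ to $x+h(x)$ as long as $1-x\ge2h(x)$, and then pass to $1$. The length of each cell is between $4/5$ and $2$ times the value of $h$ at its left end. On the cell, $h$ is between $1/2$ and $3/2$ times that value. In particular, neighbouring cells have comparable lengths.

The second assertion is clear for $s=1$. For $s>1$, (8) gives $|z^{(k)}|\lesssim M|D|^{s-k}$ on $D$. For two points in the same or neighbouring cells, use the local seminorms. Any other two points are at distance $\gtrsim$ the length of either of their cells, and the bound on $|z^{(k)}|$ suffices. □

We write $D^*$ for the union of the cells at most two steps from $D$.

**LEMMA 3.** *Let $\sigma$ be positive and increasing, with $\sigma(2t)\lesssim\sigma(t)$. Suppose that to each cell $D$ in a family $\mathcal D$ there is assigned a source $(y,\rho)$ with $D\subset B(y,C\rho)$, where $C\lesssim1$. Then among the assigned sources there are heavy pairs $(y_i,\rho_i)$, with $B(y_i,2\rho_i)$ disjoint, such that*
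$$\sum_{D\in\mathcal D}|D|\,\sigma(|D|)^2\lesssim\sigma(\tau)^2+\sum_i\rho_i\sigma(\rho_i)^2.$$

*Proof.* The cells with $\rho=\tau$ contribute $\lesssim\sigma(\tau)^2$. Go through the other pairs in order of decreasing $\rho$, keeping a pair if $B(y,2\rho)$ misses the intervals already kept. Each remaining cell lies in $B(y_i,(C+4)\rho_i)$ for some kept pair. The cells in that interval contribute $\lesssim\rho_i\sigma(\rho_i)^2$. □

**LEMMA 4 (Fan 1953).** *Let $\mathcal S$ be a nonempty compact convex subset of a normed space, and let $\mathcal F$ be a nonempty convex set. If $\Phi(q,f)$ is continuous and convex in $q\in\mathcal S$, and concave in $f\in\mathcal F$, then $\min_q\sup_f\Phi=\sup_f\min_q\Phi$.*

We also need smooth partitions of unity. Fix a nondecreasing $T\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $J_i=[x_{i-1},x_i]$, $1\le i\le N$, be a partition of $I$, and let $0<r_i\le\min(|J_i|,|J_{i+1}|)/3$ for $0<i<N$. Put
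$$T_i(x)=T\Big(\frac{x-x_i}{r_i}\Big),\qquad T_0=1,\quad T_N=0,\qquad \phi_i=T_{i-1}-T_i,\qquad \bar v_i=\frac{\int\phi_iv}{\int\phi_i}.$$
The $\phi_i$ are nonnegative and sum to one. Also $\phi_i=1$ on the middle third of $J_i$, and $\int\phi_i\asymp|J_i|$. If $f$ is nonincreasing, then $\bar f_i\ge\bar f_{i+1}$, because $\phi_{i+1}/\phi_i$ is nondecreasing on $\{\phi_i+\phi_{i+1}>0\}$.

### Proof of Proposition 1

Put $u=-g'$ and
$$\Phi(q,f)=2(q-f,q-g)-\eta\|q-g\|^2.$$
Inequality (4) says that $\Phi(q,f)\le0$ for all $f\in\mathcal F$.

*Step 1: reductions.* If $u\ge0$, take $q=g$. If $u\le0$, take $q=1$; then $(1-f,1-g)\le0$ by Chebyshev's integral inequality. So assume that $u$ takes both signs, and put $m=\sup|u|=[g]_1$. Then
$$|g-1|\le m,\qquad m\le[g]_s\quad(1\le s\le S). \tag{11}$$
The first bound follows from $\int g=1$. For $s\le2$ the second holds because $u$ has a zero. For $s>2$ and finite $[g]_s$, condition (3) shows that $u$ has an interior minimum, so $u'$ has a zero as well.

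Let $\mathcal S$ consist of the $q\in\mathcal F$ that satisfy (5), with $C_\eta$ to be fixed. This set is convex and contains $1$. It is compact in $C(I)$, by the Arzelà–Ascoli theorem and the lower semicontinuity of the seminorms. The function $\Phi$ is convex in $q$ and affine in $f$. By Lemma 4, it suffices to fix $f\in\mathcal F$ and prove that $\inf_{q\in\mathcal S}\Phi(q,f)\le0$.

Put $a=\int|f-1|\le2$, and suppose first that $a\ge32m$. Then $q=1+7m\cos\pi x$ belongs to $\mathcal F$, and $[q]_s\lesssim[g]_s$ by (11). The concave function $\int_0^x(f-1)$ vanishes at $0$ and $1$ and has maximum $a/2$, so it is at least $\frac a2\min(x,1-x)$. Integration by parts gives $(f-1,\cos\pi x)\ge a/\pi$. Hence
$$(q-f,q-g)\le\tfrac{49}2m^2-\tfrac7\pi am+(a+7m)m\le0,$$
and we are done. From now on $a<32m$, so that $e=f-g$ satisfies $\int|e|\le33m$.

*Step 2: the cells.* Define $\sigma(t)=10^6\inf_{1\le s\le S}[g]_st^s$. Then $\sigma(1)=10^6m$ and
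$$\lambda\sigma(t)\le\sigma(\lambda t)\le\lambda^3\sigma(t),\qquad\lambda\ge1. \tag{12}$$
Put
$$\Delta(y,r)=\min_{b\in\mathbb R}\int_{B(y,r)}|e-b|\quad(y<1),\qquad \Delta(1,r)=\int_{B(1,r)}|e|.$$
Call $(y,r)$ heavy if $\Delta(y,r)\ge r\sigma(r)$. By (12), this forces $r\le1/10$. The set of heavy pairs is relatively closed, since $\Delta$ is upper semicontinuous.

Fix $\tau$ and construct $h$ and the cells. For a cell $D$ of length $\ell$, take $y\in D$ and $r\asymp\ell$ with $r>h(y)$ and $D^*\subset B(y,r)$. For the last two cells take $y=1$ instead. As $(y,r)$ is not heavy, there is a constant $b_D$ such that
$$\int_{D^*}|e-b_D|\lesssim\ell\sigma(\ell),\qquad b_D=0\text{ for the last two cells}. \tag{13}$$

*Step 3: where the pilot is not steep, it is flat.* Let $\nu$ be a large integer, to be chosen in terms of $\eta$ only. Hidden constants never depend on $\nu$. Call $x\in I$ *bad* if
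$$u(x)<\nu^4\,\frac{\sigma(h(x))}{h(x)^2}\,\min\{h(x),x,1-x\}. \tag{14}$$
We claim that
$$|u|\lesssim\nu^4\sigma(r)/r\ \text{ on } B(x,r),\quad\text{if $x$ is bad and } r>h(x). \tag{15}$$

Fix $s\in[1,S]$ with $M=10^6[g]_s<\infty$. It is enough to prove $|u|\lesssim\nu^4Mr^{s-1}$ on $B(x,r)$, and then take the infimum over $s$. For $s=1$ or $r\ge1/2$ this follows from (11), so assume that $s>1$ and $r<1/2$.

By (14), $u(x)\le\nu^4Mr^{s-1}$. Moreover, each interval $[\alpha,\alpha+r/2]\subset B(x,r)$ contains a point $\xi$ with $u(\xi)\ge-16Mr^{s-1}$. This follows from the mean value theorem, since the monotonicity of $f$ gives
$$\int_\alpha^{\alpha+r/4}\{g(t)-g(t+r/4)\}\,dt\ge-\Delta(x,r)\ge-Mr^{s+1}.$$
It therefore suffices to show that the oscillation of $u$ on $B(x,r)$ is $\lesssim\nu^4Mr^{s-1}$. This is immediate for $s\le2$.

Let $s>2$. If $x\ge r$, compare $u(x)$ with $u(\xi)$ for a point $\xi\in[x-r,x-r/2]$ as above. This produces a point of $B(x,r)$ where $u'\le C\nu^4Mr^{s-2}$. If $x<r$, then (3) and (14) give $x>0$ and
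$$\frac{u(x)-u(0)}x\le\nu^4Mh(x)^{s-2}\le\nu^4Mr^{s-2},$$
so such a point exists again. The same argument to the right of $x$ gives a point where $u'\ge-C\nu^4Mr^{s-2}$. The oscillation of $u'$ on $B(x,r)$ is at most $M(2r)^{s-2}$. Hence $|u'|\lesssim\nu^4Mr^{s-2}$ there, and (15) follows.

For every bad $x$ with source $(y,\rho)$, *mark* all cells that contain $x$ or meet $B(y,\rho)$. Let $\mathcal D$ consist of the marked cells and their neighbours. By (10), $h\asymp\rho$ on $B(y,\rho)$. Thus each $D\in\mathcal D$ of length $\ell$ has a bad point $x$, with source $(y,\rho)$, such that
$$h(x)\lesssim\ell,\qquad D^*\subset B(x,C\ell),\qquad D\subset B(y,C\rho).$$
So Lemma 3 applies to $\mathcal D$ with these sources, and (15) gives
$$|u|\lesssim\nu^4\sigma(\ell)/\ell\quad\text{on } D^*,\qquad D\in\mathcal D. \tag{16}$$

*Step 4: definition of $q$.* We cut the cells into pieces of three kinds. A marked cell is cut into $\nu^5$ equal *fine* pieces.

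Suppose that an unmarked cell $D=[\alpha,\alpha+\ell]$ has a marked left neighbour. Choose an interval $J$ of length $\nu^{-3}\ell$ whose concentric triple $3J$ lies in $[\alpha+\ell/6,\alpha+\ell/3]$ and satisfies
$$\int_{3J}|e-b_D|\lesssim|J|\,\sigma(\ell). \tag{17}$$
This is possible by (13), because there is room for $\gtrsim\nu^3$ disjoint triples. Call $J$ a *junction* piece, and cut the part of $D$ to its left into $\nu^5$ equal fine pieces. Proceed symmetrically if the right neighbour is marked. What remains of any unmarked cell is a single *long* piece, of length at least $\ell/3$. A long piece is never adjacent to a fine one.

Form the partition of unity for the pieces $J_1,\dots,J_N$. Use $r_i=\min(|J_i|,|J_{i+1}|)/3$, except between a junction and a long piece in a cell of length $\ell$, where we take $r_i=\nu^{-5}\ell$.

The last piece is fine or long. If it is fine, put $c=0$ and $e_i=\bar e_i$ for all $i$. If it is long, put
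$$c=-\frac{\int\phi_Ne}{\int(1-\phi_N)},\qquad e_N=c,\qquad e_i=\bar e_i\quad(i<N).$$
Define
$$q_i=\begin{cases}g+e_i-c&\text{if $J_i$ is long},\\ \bar g_i+e_i-c=\bar f_i-c&\text{otherwise},\end{cases}\qquad q=\sum_i\phi_iq_i,\qquad z=q-g.$$
The choice of $c$ gives $\int q=1$. Also $q(1)$ equals $\bar f_N$ or $g(1)$, so $q(1)\ge0$.

By (13), $|c|\lesssim\sigma(\ell)$ when $\ell$ is the length of the last cell. Therefore (13) and (17) give, whenever $\phi_i$ does not vanish identically on a cell $D$ of length $\ell$,
$$|e_i-b_D|\lesssim\begin{cases}\sigma(\ell)&\text{if $J_i$ is long or a junction},\\ \nu^5\sigma(\ell)&\text{if $J_i$ is fine}.\end{cases} \tag{18}$$

*Step 5: $q$ belongs to $\mathcal S$.* Unmarked cells contain no bad points. Hence $u\ge0$ on them, and each $q_i$ is nonincreasing on the support of $\phi_i$. On an unmarked cell of length $\ell$ we also have
$$u\gtrsim\nu^4\sigma(\ell)/\ell\quad\text{at distance $\gtrsim\ell$ from }\{0,1\}. \tag{19}$$
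To prove that $q$ is nonincreasing, it remains to examine the zones $|x-x_i|\le r_i$. There
$$q'=(1-T_i)q_i'+T_iq_{i+1}'+T_i'(q_{i+1}-q_i).$$

If neither piece is long, then $q_i\ge q_{i+1}$, so $q'\le0$. If both are long, then $q'=-u+O(\sigma(\ell)/\ell)$ by (18), and this is negative by (19).

Suppose that $J_i$ is a junction and $J_{i+1}$ is long; the reverse case is symmetric. Let $x$ be in the zone and $t$ in the support of $\phi_i$. Then $g(t)-g(x)\ge0$ for $t\le x$. On the middle third of $J_i$, (19) gives $g(t)-g(x)\gtrsim\nu\sigma(\ell)$. For $t>x$ we have $t-x\le2\nu^{-5}\ell$, so (16) gives $|g(t)-g(x)|\lesssim\sigma(\ell)/\nu$. Thus $\bar g_i-g(x)\gtrsim\nu\sigma(\ell)$. By (18),
$$q_i-q_{i+1}(x)=\bar g_i-g(x)+e_i-e_{i+1}>0$$
for large $\nu$, and again $q'\le0$. We conclude that $q\in\mathcal F$.

On a cell $D$ of length $\ell$,
$$z+c-b_D=\sum_i\phi_i(e_i-b_D)+\sum_{J_i\text{ not long}}\phi_i(\bar g_i-g).$$
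There are $\lesssim\nu^5$ nonzero terms, and $\|\phi_i\|_{s,D}\lesssim\nu^{15}$. The second sum vanishes unless $D\in\mathcal D$. In that case (16) gives $\|\bar g_i-g\|_{s,D}\lesssim\nu^4[g]_s\ell^s$. By (18) and Lemma 1,
$$\|z+c-b_D\|_{s,D}\le C(\nu)[g]_s\ell^s,\qquad1\le s\le S.$$
Lemma 2 now gives (5), with a constant that depends only on $\nu$.

*Step 6: an upper bound for $(q-f,z)$.* Since $\int z=0$ and $t\mapsto(t-f(x)+c)(t-g(x))$ is convex,
$$(q-f,z)=(q-f+c,z)\le\sum_i\int\phi_i(q_i-f+c)(q_i-g).$$
The term of a long piece vanishes. Indeed, it equals $(\bar e_i-c)\int\phi_i(\bar e_i-e)$ if $i<N$, and a long last piece has $q_N=g$. Any other piece lies in a cell $D\in\mathcal D$, and its term is
$$\int\phi_i(f-\bar f_i)(g-\bar g_i)=\int\phi_i\{(g-\bar g_i)^2+(e-b_D)(g-\bar g_i)\}.$$

For a fine piece, (16) gives $|g-\bar g_i|\lesssim\sigma(\ell)/\nu$ on the support of $\phi_i$. By (13), the fine pieces of $D$ together contribute $\lesssim\ell\sigma(\ell)^2/\nu$. For a junction, $|g-\bar g_i|\lesssim\nu\sigma(\ell)$. By (17), it contributes $\lesssim(\nu^2+\nu)\nu^{-3}\ell\sigma(\ell)^2$. Therefore
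$$(q-f,z)\le\frac C\nu\sum_{D\in\mathcal D}|D|\,\sigma(|D|)^2. \tag{20}$$

*Step 7: a lower bound for $\|z\|$.* Let $(y,\rho)$ be a heavy source of a bad point. We show that
$$\rho\sigma(\rho)^2\lesssim\int_{B(y,2\rho)}z^2. \tag{21}$$
Suppose that the support of $\phi_i$ meets $B(y,\rho)$. For large $\nu$, all pieces at most two steps from $J_i$ are fine, have length $\asymp\nu^{-5}\rho$, and lie in $B(y,2\rho)$. By (16), the oscillation of $g$ on their union is $\lesssim\sigma(\rho)/\nu$.

Choose an existing index $j\in\{i-2,i+2\}$. The supports of $\phi_i$ and $\phi_j$ are disjoint, so $f-\bar f_j$ has constant sign on the former. Hence
$$\int\phi_i|f-c-q_j|=|q_i-q_j|\int\phi_i.$$
The function $q$ equals $q_i$ and $q_j$ on the middle thirds of $J_i$ and $J_j$, respectively. It follows that
$$\int\phi_i|e-c|\le\Big(|q_i-q_j|+\sup_{\operatorname{supp}\phi_i}|q_j-g|\Big)\int\phi_i\lesssim\int_{J_i\cup J_j}|z|+|J_i|\frac{\sigma(\rho)}\nu.$$
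Summing over these $i$, we get
$$\rho\sigma(\rho)\le\Delta(y,\rho)\le\int_{B(y,\rho)}|e-c|\lesssim\int_{B(y,2\rho)}|z|+\frac{\rho\sigma(\rho)}\nu.$$
The second inequality holds also for $y=1$, because then the last cell is marked and $c=0$. For large $\nu$ the last term can be absorbed, and the Cauchy–Schwarz inequality gives (21).

By (20), Lemma 3 and (21),
$$(q-f,z)\le\frac C\nu\{\|z\|^2+\sigma(\tau)^2\}.$$
Choose $\nu\ge2C/\eta$ and large enough for the preceding steps. This fixes $C_\eta$, which we also take large enough for Step 1. Then $q\in\mathcal S$ and $\Phi(q,f)\le\eta\sigma(\tau)^2$. Letting $\tau\to0$ completes the proof. □

### Proof of Proposition 2

Let $a=(1+3\sup T')^{1/2}$, and put
$$f_\varepsilon(x)=1-t^3+3\varepsilon^2t\,T\Big(\frac{|t|}{a\varepsilon}-2\Big).$$
The derivative of the last term vanishes for $|t|\le a\varepsilon$, and never exceeds $3a^2\varepsilon^2$. Hence $f_\varepsilon$ is nonincreasing. It is positive for small $\varepsilon$, and $f_\varepsilon-1$ is odd in $t$, so $f_\varepsilon\in\mathcal F$. Moreover, $g_\varepsilon-f_\varepsilon=\varepsilon^3\psi(t/\varepsilon)$ for a fixed nonzero smooth $\psi$ of compact support. This gives the assertions on $[f_\varepsilon]_3$ and $\|g_\varepsilon-f_\varepsilon\|$.

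Let $q\in\mathcal F$ have $[q]_s<\infty$, and put $z=q-g_\varepsilon$. Then $z'(1/2)\le-3\varepsilon^2$ and $[z]_s=[q]_s$. By (8),
$$\varepsilon^2\le C_s\{r^{-3/2}\|z\|+r^{s-1}[q]_s\},\qquad0<r\le1. \tag{22}$$
If $[q]_s\le L$, take $r^{s-1}=\varepsilon^2/(2C_sL)$. Then
$$\|z\|\gtrsim\varepsilon^{2+3/(s-1)}=\varepsilon^{7\theta/2}.$$
Since $\theta<1$, the triangle inequality proves the first bound.

If $q$ is a correction, then $\|z\|\le2\|g_\varepsilon-f_\varepsilon\|\lesssim\varepsilon^{7/2}$. Taking $r$ in (22) to be a large fixed multiple of $\varepsilon$ gives $[q]_s\gtrsim\varepsilon^{3-s}$. □

### Proof of Proposition 3

Put $u=-g'$ and $e=Qg-g$, so that $\|e\|=d$. Since $d\le\|g-f\|$ for all $f\in\mathcal F$, it suffices to find $q\in\mathcal F$ with $[q]_s\lesssim1$ and $\|q-g\|\lesssim d+d^\theta$.

By (8), $g$ and its first $k$ derivatives are $O(1+d)$. Thus $q=1$ works when $d$ exceeds any fixed positive constant, and $q=g$ works when $d=0$. Assume that $d$ is positive and small.

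*Step 1: a packing bound.* Now call $(y,r)$ heavy if
$$\int_{B(y,r)}e^2\ge r^{2s+1}\quad\text{or}\quad u(y)\le-r^{s-1}.$$
We claim that finitely many heavy pairs with disjoint intervals $B_i=B(y_i,\rho_i)$ always satisfy
$$\sum_i\rho_i^{2s+1}\lesssim d^{2\theta}. \tag{23}$$
Put $d_i^2=\int_{B_i}e^2$. Pairs of the first kind contribute at most $d^2$. For the others we use the following consequence of the monotonicity of $Qg$:
$$u\le-\delta<0\text{ on an interval }V\quad\Longrightarrow\quad\int_Ve^2\ge\delta^2|V|^3/12. \tag{24}$$

Let $\delta_i=\rho_i^{s-1}$, and let $V_i$ be the component of $\{u<-\delta_i/2\}$ that contains $y_i$. By (3), $u=-\delta_i/2$ at both ends of $V_i$. If $V_i\not\subset B_i$, then $|V_i\cap B_i|\ge\rho_i$, and (24) gives $\rho_i^{2s+1}\lesssim d_i^2$. These pairs also contribute $\lesssim d^2$.

Each remaining $V_i\subset B_i$ contains a point where $u\le-\delta_i$ and $u'=0$. Arrange these $B_i$ from left to right in groups of $k$, with fewer than $k$ left over. Let $\Lambda_i$ be the length of the convex hull of the group of $B_i$, and put $\Lambda_i=1$ for the leftovers. Then $\sum\Lambda_i\le2k$.

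By Rolle's theorem, each of $g''',\dots,g^{(k)}$ has a zero in the hull of each group. Hence $|u''|\lesssim\Lambda_i^{s-3}$ on $B_i$. This holds for the leftovers too, since $g'''=O(1)$. Taylor's formula gives $\delta_i\lesssim\Lambda_i^{s-3}|V_i|^2$. By (24),
$$\delta_i^{7/2}\lesssim d_i^2\Lambda_i^{3(s-3)/2}.$$
Raise this to the power $\theta$. Since $3\theta(s-3)/2=(2s+1)(1-\theta)$ and $\Lambda_i\le1$, we get
$$\rho_i^{2s+1}\lesssim d_i^{2\theta}\Lambda_i^{1-\theta}.$$
Hölder's inequality proves (23).

*Step 2: the construction.* For small $d$, (23) shows that all heavy radii are at most $1/10$. Take $\tau=d$, and let $D_1,\dots,D_N$ be the cells, with lengths $\ell_j$. Assign to each cell the source of one of its points. Lemma 3 with $\sigma(t)=t^s$, together with (23), gives
$$\sum_j\ell_j^{2s+1}\lesssim d^{2\theta}. \tag{25}$$
Form the partition of unity for the cells, with $r_j=\min(\ell_j,\ell_{j+1})/3$.

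By the definition of $h$, we have $u\ge-h^{s-1}$ and $\int_{D_j^*}|e|\lesssim\ell_j^{s+1}$. Choose $C_0$ so that $u_j=u+C_0\ell_j^{s-1}\ge\ell_j^{s-1}$ on $D_j^*$, and put $U_j=\int\phi_ju_j\gtrsim\ell_j^s$. Applying (8) with $J'$ the middle third of $D_j$, we obtain
$$\|u_j\|_{s-1,D_j^*}\lesssim U_j/\ell_j. \tag{26}$$

For $0<j<N$ let $\gamma_j=\int gT_j'$ and $a_j=\int(Qg)T_j'$. Complete these by
$$\gamma_0=g(0),\quad\gamma_N=g(1),\quad a_0=\max(a_1,\gamma_0),\quad a_N=\min(a_{N-1},\gamma_N).$$
Then $a_0\ge\dots\ge a_N\ge0$ and $\int\phi_ju=\gamma_{j-1}-\gamma_j$. The differences $\kappa_j=a_j-\gamma_j$ satisfy $|\kappa_{j-1}|+|\kappa_j|\lesssim\ell_j^s$. At interior nodes this follows from the bound on $e$. At the ends it follows from $u\ge-h^{s-1}$, because
$$\kappa_0=\Big(\kappa_1-\int\phi_1u\Big)_+,\qquad-\kappa_N=\Big(-\kappa_{N-1}-\int\phi_Nu\Big)_+.$$

Define the nonnegative nonincreasing function
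$$p(x)=a_N+\int_x^1\sum_jv_j,\qquad v_j=(a_{j-1}-a_j)\frac{\phi_ju_j}{U_j}.$$
Then $p(x)-g(x)=\kappa_N+\int_x^1\sum_j\beta_j$, where
$$\beta_j=v_j-\phi_ju=\frac{a_{j-1}-a_j-U_j}{U_j}\,\phi_ju_j+C_0\ell_j^{s-1}\phi_j.$$
The numerator is $O(\ell_j^s)$, so (26) gives $\|\beta_j\|_{s-1,D_j^*}\lesssim\ell_j^{s-1}$. The integrals $\int\beta_j=\kappa_{j-1}-\kappa_j$ telescope, and at most three of the $\beta_j$ are nonzero on any cell. Consequently $\|p-g\|_{s,D_j}\lesssim\ell_j^s$.

Lemma 2 gives $[p]_s\lesssim1$, and (25) gives $\|p-g\|\lesssim d^\theta$. In particular $|\int p-1|\lesssim d^\theta$, so $q=p/\int p$ has the required properties. □

### Proof of Proposition 4

In each case write $z=q-g_\varepsilon$, so that $[z]_s\le L$.

To violate $g(1)\ge0$, take $g_\varepsilon=1+(1+\varepsilon)(1-2x)$. Let $f_\varepsilon$ be its normalized positive part, so that $0<\|g_\varepsilon-f_\varepsilon\|\lesssim\varepsilon^{3/2}$. Since $z(1)\ge\varepsilon$, (8) gives $\varepsilon\lesssim r^{-1/2}\|z\|+r^s$ for $0<r\le1$. Thus $\|z\|\gtrsim\varepsilon^{1+1/(2s)}$, which is of larger order than $\varepsilon^{3/2}$ for $s>1$.

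To violate $g'(0)\le0$, take $g_\varepsilon=4/3-\varepsilon+2\varepsilon x-x^2$. Its mean on $[0,3\varepsilon/2]$ equals $g_\varepsilon(3\varepsilon/2)$. Replacing it on that interval by this value gives $f_\varepsilon\in\mathcal F$ with $\|g_\varepsilon-f_\varepsilon\|\asymp\varepsilon^{5/2}$. Since $z'(0)\le-2\varepsilon$, (8) gives $\varepsilon\lesssim r^{-3/2}\|z\|+r^{s-1}$. Thus $\|z\|\gtrsim\varepsilon^{1+3/(2s-2)}$, which is of larger order than $\varepsilon^{5/2}$ for $s>2$.

To violate $g'(1)\le0$, apply the last argument to $2-g_\varepsilon(1-x)$ and $2-f_\varepsilon(1-x)$. □

## 4 ALGORITHM AND REMARKS

The construction of Section 3 is not needed to compute a correction. Finite mixtures of the uniform densities on $[0,t]$ are dense in $\mathcal F$, and $\Phi$ is affine and continuous in $f$. Hence (4) is equivalent to
$$\|q\|^2-\|g\|^2+(1-\eta)\|q-g\|^2\le\frac2t\int_0^t(q-g),\qquad0<t\le1. \tag{27}$$
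For a chosen $s\in[1,S]$, minimize $[q]_s$ over $q\in\mathcal F$ subject to (27). This convex program involves only the pilot. Under the assumptions of Proposition 1 and for finite $[g]_s$, it has a solution, and its value is at most $C_\eta[g]_s$.

We have not optimized $C_\eta$, but it must tend to infinity as $\eta\to0$. Indeed, (4) implies $\|q-Qg\|^2\le\eta d^2$. The projection of the cubic (7) equals $1$ for $|t|\le\sqrt3\,\varepsilon$ and $g_\varepsilon$ elsewhere. It has two corners, so it is not a limit of functions with bounded $[\,\cdot\,]_3$.

The correction can also be used to estimate derivatives. Suppose that $[g]_s$ and $[f]_s$ are finite for some $s\le S$. Applying (8) on intervals of length $\asymp r$, squaring and summing, we get
$$\|q^{(i)}-f^{(i)}\|\le C\{r^{-i}\|g-f\|+r^{s-i}(C_\eta[g]_s+[f]_s)\},\qquad i<s,\quad0<r\le1.$$
For example, let $s=S=3$, let both seminorms stay bounded, and let $\|g-f\|=O(n^{-3/7})$. Then $\|q''-f''\|=O(n^{-1/7})$, while $Qg$ need not even be differentiable.

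Proposition 1 extends to symmetric unimodal densities on $[-1,1]$, the second class treated by Rychlik (1999). Suppose that $g\in C^1[-1,1]$ and that $\tilde g(x)=g(x)+g(-x)$ satisfies (2) and (3) on $I$. Since $\tilde g'(0)=0$, every $q$ constructed for $\tilde g$ in the proof has $q'(0)=0$. Its even extension therefore has at most twice its seminorms of orders $1\le s\le3$. Add the resulting bounds on the extension to the definition of $\mathcal S$. The proof then yields a symmetric unimodal correction $q(|x|)/2$ of $g$ that satisfies (5) with $S=3$ and constant $2C_\eta$.

By equivalence of norms, Propositions 3 and 4 and the first bound of Proposition 2 hold for any weight bounded away from zero and infinity. Proposition 1 is proved only for the uniform weight and without moment constraints.
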